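\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ind}{\mathbb{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\MSE}{\mathrm{MSE}}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\numberwithin{theorem}{section}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{Nonparametric Matrix Estimation with One-Sided Covariates:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that a few noisy entries of a matrix $F_{ui}=f(\alpha_u,\beta_i)$ are revealed, that $f$ is H\"older smooth, and that only the column covariates $\beta_i$ are known. Yu (2021) bounded the mean squared error of a nearest neighbor algorithm for this problem. We give a short proof of that theorem for the same algorithm and thresholds. The variance of the final estimate depends on the neighborhoods only through sums of their reciprocal sizes, and each sum is at most the number of cells in a grid. This observation removes all concentration inequalities from the nearest neighbor analysis, along with the logarithm that they cost. The original statement needs one correction: its oracle rate is false in a range of polylogarithmic width at the end of the first regime. We prove the theorem everywhere else, and give a counterexample throughout that range.
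\end{abstract}

\section{Introduction}

Suppose that a platform has $n$ anonymous users and $m$ products with public features, and that each user rates about a fraction $p$ of the products. The missing ratings of one user can be predicted by regression on the product features. Pooling similar users should help, but similarity then has to be learned from the ratings.

Yu \cite{Yu21} studied this problem when the expected rating is a H\"older function of hidden user features and observed product features. Yu's algorithm smooths each row, estimates distances between rows, and averages over nearby rows and columns. The main theorem of \cite{Yu21} has two parts. For moderate $n$, the algorithm has the rate of an oracle that sees the user features. For large $n$, its rate is the accuracy of the distance estimates.

The original proof controls every neighborhood and every local average simultaneously. The mean squared error is itself an average, and this paper shows that such control is unnecessary. It suffices to know that rows in a common grid cell are neighbors, and that neighbors are close in $L_2$.

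\subsection{Related Literature}

\paragraph{Matrix Estimation.}
The closest work is \cite{Yu21}, which contains the only earlier proof of the theorem that we know. We keep three of its ingredients: the noiseless version of the row smoother, the entrywise bound on the smoother's covariance, and the splitting of the bias into a row part and a column part. Nearest neighbor methods without covariates are analyzed in \cite{LSSY20,SPD24,SPD25}. In particular, Sadhukhan, Paul and Dwivedi \cite{SPD24} obtain an oracle rate with both sets of covariates hidden. Their algorithm is different, and their bound contains the terms $1/(p\sqrt m)$ and $1/(p\sqrt n)$, so it does not imply the theorem considered here.

\paragraph{Nonparametric Regression.}
For kernel regression with known covariates, it is classical to bound the variance by an inverse binomial moment and then integrate by a covering argument; see Gy\"orfi, Kohler, Krzy\.zak and Walk \cite[Chapters 4 and 5]{GKKW02}. We borrow this device. It applies here, although the row neighborhoods are estimated and need not be balls of any metric, because it needs only a partition into sets of mutual neighbors.

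\paragraph{Quadratic Functionals.}
The debiased distance in \cite{Yu21} is inspired by the work of Lepski, Nemirovski and Spokoiny \cite{LNS99} on estimating norms. We analyze it through the moment generating function of a Gaussian quadratic form. This calculation is standard \cite{LM00,HKZ12}, and we include the few lines that we need.

\subsection{Contributions}

The main contribution is a simpler proof. The nearest neighbor analysis in \cite{Yu21} rests on five families of tail bounds. They control the sizes of the row neighborhoods, the sizes of the column neighborhoods, the number of observations in each block, the number in each row of a block, and the average noise in each block. We use none of them. For the distances, \cite{Yu21} treats a linear noise term by a covariance calculation, treats a quadratic term by the Hanson--Wright inequality with two matrix norms, and then takes square roots by a case analysis. We replace these three steps by one Gaussian integral and one matrix norm.

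The shorter argument also gives more. The bound derived in \cite[Appendix B]{Yu21} has a factor $\log mn$ in the variance, and needs growth conditions and a threshold depending on the H\"older constant. None of these appears in the theorem, and our proof avoids them. It also works for arbitrary row covariates. Finally, we determine exactly where the stated oracle rate is valid.

\section{Model}

We use the model of \cite{Yu21}. The target is the $n\times m$ matrix $F_{ui}=f(\alpha_u,\beta_i)$, where $mn\ge3$. An unmarked norm $\|\cdot\|$ is the maximum norm.

\begin{assumption}[Covariates]
The points $\alpha_1,\dots,\alpha_n\in[0,1]^{d_1}$ and $\beta_1,\dots,\beta_m\in[0,1]^{d_2}$ are independent and uniform. Only the $\beta_i$ are revealed.
\end{assumption}

\begin{assumption}[Smoothness]\label{as:smooth}
For some $\lambda\in(0,1]$ and $L,B>0$, we have $|f(x)-f(y)|\le L\|x-y\|^\lambda$ and $|f(x)|\le B$ for all $x,y\in[0,1]^{d_1+d_2}$.
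\end{assumption}

\begin{assumption}[Sampling and noise]
There are two datasets, $(\cE',X')$ and $(\cE'',X'')$. Each index pair belongs to $\cE'$ with probability $p$, in which case we observe $X'_{ui}$, the sum of $F_{ui}$ and a centered Gaussian of variance $\sigma^2>0$. The second dataset is generated in the same way. All sampling indicators, noise terms and covariates are mutually independent.
\end{assumption}

The two fresh samples are also assumed in \cite[Section 3]{Yu21}. A H\"older function on the cube is bounded, so $B$ only names a constant. Throughout, $C$ denotes a constant depending on $\lambda,L,B,\sigma,d_1,d_2$, whose value may change between occurrences. The error of an estimate $\hat F$ is
\[
\MSE=\E\Big[\frac1{mn}\sum_{u,i}(\hat F_{ui}-F_{ui})^2\Big].
\]

\section{Algorithm}

We recall Yu's algorithm, with its rectangular kernel written out and with evident misprints in two denominators corrected. It has a bandwidth $h$ and thresholds $\eta_1,\eta_2$. We set $1/0=0$, so that an empty average is zero, and write
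\[
\cN_2(i,\eta)=\{j\in[m]:\|\beta_i-\beta_j\|\le\eta\}.
\]

\paragraph{Step 1: Smoothing the rows.}
Let $J_{ui}=\{j\in\cN_2(i,h/2):(u,j)\in\cE'\}$ and $W_{ui}=|J_{ui}|$. Put
\[
\hat f(u,i)=\frac1{W_{ui}}\sum_{j\in J_{ui}}X'_{uj}.
\]

\paragraph{Step 2: Estimating distances.}
The squared distance $d^2(u,v)=\frac1m\sum_i(F_{ui}-F_{vi})^2$ is estimated by the possibly negative quantity
\[
\hat d^2(u,v)=\frac1m\sum_i\big(\hat f(u,i)-\hat f(v,i)\big)^2-\frac{\sigma^2}m\sum_i\Big(\frac1{W_{ui}}+\frac1{W_{vi}}\Big).
\]

\paragraph{Step 3: Averaging over neighbors.}
Let $\cN_1(u,\eta_1)=\{v\in[n]:\hat d^2(u,v)\le\eta_1^2\}$. This set contains $u$, since $\hat d^2(u,u)\le0$. The output $\hat F_{ui}$ is the average of $X''_{vj}$ over the pairs $(v,j)\in\cE''$ in the block $\cN_1(u,\eta_1)\times\cN_2(i,\eta_2)$.

\section{Theoretical Guarantees}

Write $N=pm$ and $\ell=\log mn$, and define
\[
D=2\lambda+d_1+d_2,\qquad
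\gamma=\max\Big(d_2,\,2\lambda+\frac{d_2}2\Big),\qquad
\theta=\frac D\gamma-1=\min\Big(\frac{2\lambda+d_1}{d_2},\frac{2d_1+d_2}{4\lambda+d_2}\Big).
\]
There are two length scales,
\[
r=(pmn)^{-1/D}\qquad\text{and}\qquad\rho=(\ell/N)^{1/\gamma}.
\]
The oracle rate is $r^{2\lambda}$, and the bandwidth prescribed in \cite{Yu21} is $h=\Theta(\rho)$. Note that $r\ge\rho$ exactly when $n\le N^\theta/\ell^{\theta+1}$.

\begin{theorem}\label{thm:main}
For each $c>0$ there is $A_0\ge1$, depending only on $c,\lambda,L,\sigma,d_2$, such that whenever $h=A\rho$ with $A\ge A_0$, $\eta_1\ge c\rho^\lambda$ and $\eta_2>0$,
\begin{equation}\label{eq:main}
\MSE\le C\Big(\eta_1^2+\eta_2^{2\lambda}+h^{2\lambda}+\frac1{pmn\,\eta_1^{d_1/\lambda}\eta_2^{d_2}}\Big).
\end{equation}
In particular, the following hold when $A$ is a sufficiently large constant.
\begin{enumerate}
\item[(a)] If $n=O(N^\theta/\ell^{\theta+1})$, then $\eta_1=\eta_2^\lambda=(pmn)^{-\lambda/(2\lambda+d_1+d_2)}$ gives
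\[
\MSE=O(r^{2\lambda})=O\big((pmn)^{-2\lambda/(2\lambda+d_1+d_2)}\big).
\]
\item[(b)] If $n=\Omega(N^\theta/\ell^{\theta+1})$, then $\eta_1=2h^\lambda$ and $\eta_2=h$ give
\[
\MSE=O(\rho^{2\lambda})=O\bigg(\Big(\frac{pm}{\log mn}\Big)^{-\min(2\lambda/d_2,\;4\lambda/(d_2+4\lambda))}\bigg).
\]
\end{enumerate}
\end{theorem}

Theorem 4.1 of \cite{Yu21} asserts the conclusion of (b) for $n=\omega(N^\theta)$, which is a special case of (b). It asserts the conclusion of (a) when $n=\omega(N^{d_1/(2\lambda+d_2)})$ and $n=O(N^\theta)$. We do not need the lower bound on $n$, but our upper bound is smaller by the factor $\ell^{\theta+1}$. The argument in \cite{Yu21} does not reach the omitted range either, since it needs $\eta_1$ to exceed a distance error of order $\rho^\lambda$. In fact the assertion is false there.

\begin{proposition}\label{prop:false}
Take any sequence of triples $(n,m,p)$ with $n\to\infty$, $n=O(N^\theta)$ and $n=\omega(N^\theta/\ell^{\theta+1})$. Run the algorithm with any $h=\Theta(\rho)$ and with the thresholds in (a). Then there is a fixed function $f$ satisfying Assumption~\ref{as:smooth} for which $\limsup\MSE/r^{2\lambda}=\infty$.
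\end{proposition}

One such sequence is $p=1$, $n=\lceil m^\theta\rceil$. Every sequence in the first regime of \cite{Yu21} either falls under (a) or has a subsequence that falls under Proposition~\ref{prop:false}. Theorem~\ref{thm:main} therefore gives the original theorem along every sequence for which it is true. In the omitted range, part (b) still applies and gives the oracle rate up to the factor $\ell^{2\lambda/\gamma}\le\log mn$. The proposition plays no role in the proof of the theorem.

\section{Proof Sketch}

Fix the covariates and the first dataset, so that the neighborhoods are fixed. The observed entries in a block form a uniformly random subset of it. Hence the expected squared error at $(u,i)$ is at most the mean squared discrepancy over the whole block, plus a term of order $1/(p\,|\cN_1(u,\eta_1)|\,|\cN_2(i,\eta_2)|)$. The sum of this last term over $u$ and $i$ factors into a sum over rows and a sum over columns.

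Call a set of rows, or of columns, a \emph{clique} if it lies in the Step 3 neighborhood of each of its members. A clique of size $k$ contributes at most $k\cdot\frac1k=1$ to the sum of reciprocal neighborhood sizes. So if the rows split into $k_1$ cliques and the columns into $k_2$, the variance term is $O(k_1k_2/pmn)$. It does not matter how unequal the cliques are.

The column cliques are the cells of a grid. The same is true for rows once $\hat d^2(u,v)$ is bounded above in terms of $\|\alpha_u-\alpha_v\|$. The bias needs a bound on $\hat d^2(u,v)$ from below in terms of $d^2(u,v)$. Both bounds may lose a constant factor, so a crude estimate of a Gaussian moment generating function is enough. Appendices A--D give the complete proof.

\appendix

\section{Statement of Lemmas}

Let $\cG$ be the $\sigma$-field generated by the covariates and the first dataset, and let
\[
R=\frac1{mn}\sum_{u,i}\E\big[(\hat F_{ui}-F_{ui})^2\mid\cG\big],\qquad\text{so that}\qquad\MSE=\E R.
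\]

\begin{lemma}[Distances]\label{lem:dist}
Suppose that $h\le1$ and $w:=\frac12N(h/2)^{d_2}\ge8\ell$. Put
\[
\Delta^2=\frac\ell w\big(16L^2h^{2\lambda}+48\sigma^2(2h)^{d_2/2}\big).
\]
With probability at least $1-6/(mn)$, all pairs $u\ne v$ satisfy
\[
\tfrac13d^2(u,v)-3L^2h^{2\lambda}-\Delta^2\;\le\;\hat d^2(u,v)\;\le\;4L^2\|\alpha_u-\alpha_v\|^{2\lambda}+\Delta^2.
\]
\end{lemma}

\begin{lemma}[Averaging]\label{lem:nn}
We always have $R\le4B^2+\sigma^2$. Whenever the rows can be partitioned into at most $k_1$ cliques and the columns into at most $k_2$ cliques,
\[
R\le2L^2\eta_2^{2\lambda}+2\max_u\max_{v\in\cN_1(u,\eta_1)}d^2(u,v)+(B^2+2\sigma^2)\frac{k_1k_2}{pmn}.
\]
\end{lemma}

\section{Proof of Main Theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume $h,\eta_1,\eta_2\le1$, since otherwise \eqref{eq:main} follows from $R\le4B^2+\sigma^2$. The definition of $\gamma$ then gives $Nh^{d_2}\ge Nh^\gamma=A^\gamma\ell$ and
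\[
\Delta^2\le C\frac\ell N\big(h^{2\lambda-d_2}+h^{-d_2/2}\big)\le C\frac\ell N\,h^{2\lambda-\gamma}=CA^{2\lambda-\gamma}\rho^{2\lambda}.
\]
As $\gamma>2\lambda$, a large $A_0$ ensures $w\ge8\ell$ and $\Delta^2\le\eta_1^2/2$.

Cut $[0,1]^{d_1}$ into $k_1=\lceil(3L/\eta_1)^{1/\lambda}\rceil^{d_1}$ equal cubes, and $[0,1]^{d_2}$ into $k_2=\lceil1/\eta_2\rceil^{d_2}$ equal cubes. The columns with covariates in one cube form a clique. On the event of Lemma~\ref{lem:dist} the same holds for rows, because two rows in one cube have $\hat d^2(u,v)\le\frac49\eta_1^2+\frac12\eta_1^2\le\eta_1^2$. On that event, every $v\in\cN_1(u,\eta_1)$ also has $d^2(u,v)\le5\eta_1^2+9L^2h^{2\lambda}$. Since $k_1k_2\le C\eta_1^{-d_1/\lambda}\eta_2^{-d_2}$, Lemma~\ref{lem:nn} bounds $R$ by the right side of \eqref{eq:main}. The complementary event contributes at most $C/(mn)$ to $\E R$, which the last term of \eqref{eq:main} absorbs.

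In (a) we have $\rho=O(r)$, $\eta_1=r^\lambda$ and $\eta_2=r$. Thus \eqref{eq:main} applies, and each term is $O(r^{2\lambda})$ because $pmn=r^{-D}$. In (b) we have $r=O(\rho)$, and \eqref{eq:main} applies with $c=1$. Its last term is at most $r^D/h^{d_1+d_2}$, so each term is $O(\rho^{2\lambda})$.
\end{proof}

Neither this proof nor those of the lemmas use the distribution of the $\alpha_u$. The theorem therefore holds for any fixed row covariates.

\section{Concentration of Distance Estimates}

We quote two classical inequalities.
\begin{itemize}
\item \emph{Chernoff.} A sum $Z$ of independent Bernoulli variables satisfies $\Prob(Z\le\nu/2)\le e^{-\nu/8}$ for $0\le\nu\le\E Z$, and $\Prob(Z\ge2\nu)\le e^{-\nu/3}$ for $\nu\ge\E Z$.
\item \emph{Hoeffding} \cite[Theorems 2 and 4]{Hoe63}. Draw $k$ values uniformly without replacement from a finite population contained in an interval of length $b$. Their mean differs from the population mean by more than $\delta$ with probability at most $2e^{-2k\delta^2/b^2}$.
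\end{itemize}

\begin{lemma}\label{lem:gauss}
Let $Y$ be a Gaussian vector with mean $\mu$ and covariance $\Sigma$, where $\|\Sigma\|_F\le\tau$. Let $Z=\|Y\|_2^2-\tr\Sigma$. For each $x>0$, with probability at least $1-3e^{-x}$,
\[
\tfrac23\|\mu\|_2^2-4\tau x\le Z\le2\|\mu\|_2^2+4\tau x.
\]
\end{lemma}

\begin{proof}
We may assume $\tau>0$ and, after a rotation, that $\Sigma$ is diagonal with entries $s_k\in[0,\tau]$. For $t=\pm1/(4\tau)$, the Gaussian integral gives
\[
\log\E e^{tZ}=\sum_k\Big(-ts_k-\tfrac12\log(1-2ts_k)\Big)+\sum_k\frac{t\mu_k^2}{1-2ts_k}.
\]
Since $-y-\frac12\log(1-2y)\le2y^2$ for $|y|\le\frac14$, the first sum is at most $2t^2\tau^2=\frac18$. The second is at most $2t\|\mu\|_2^2$ when $t>0$, and at most $\frac23t\|\mu\|_2^2$ when $t<0$. By Markov's inequality, each claimed bound fails with probability at most $e^{1/8-x}\le\frac32e^{-x}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dist}]
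Let $\tilde f(u,i)$ be the mean of $F_{uj}$ over $j\in J_{ui}$, and let $\bar f(u,i)$ be its mean over the whole window $\cN_2(i,h/2)$. With probability at least $1-4/(mn)$, all $u,i$ satisfy
\begin{equation}\label{eq:design}
W_{ui}\ge w,\qquad|\cN_2(i,h)|\le3m(2h)^{d_2},\qquad|\tilde f(u,i)-\bar f(u,i)|\le\delta:=Lh^\lambda\sqrt{\ell/w}.
\end{equation}
Indeed, given $\beta_i$, the count $W_{ui}$ has mean at least $2w\ge16\ell$. The count $|\cN_2(i,h)|-1$ has mean at most $\nu=m(2h)^{d_2}$, and $\nu\ge16\ell$. By Chernoff, each of the first two bounds fails with probability at most $e^{-2\ell}$. Given the covariates and a value $W_{ui}\ge w$, the set $J_{ui}$ is a uniform subset of the window of that size, and $F_{uj}$ varies by at most $Lh^\lambda$ on the window. By Hoeffding, the third bound then fails with probability at most $2e^{-2\ell}$. A union bound gives \eqref{eq:design}.

Fix the covariates and $\cE'$ so that \eqref{eq:design} holds. For $u\ne v$, the vector with coordinates $Y_i=(\hat f(u,i)-\hat f(v,i))/\sqrt m$ is Gaussian, with mean $\mu_i=(\tilde f(u,i)-\tilde f(v,i))/\sqrt m$ and covariance
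\begin{equation}\label{eq:cov}
0\le\Sigma_{ij}=\frac{\sigma^2}m\sum_{z\in\{u,v\}}\frac{|J_{zi}\cap J_{zj}|}{W_{zi}W_{zj}}
\le\frac{\sigma^2}m\Big(\frac1{W_{ui}}+\frac1{W_{vi}}\Big)\Ind(\|\beta_i-\beta_j\|\le h).
\end{equation}
In particular, $\hat d^2(u,v)=\|Y\|_2^2-\tr\Sigma$. The matrix $\Sigma$ has at most $3m^2(2h)^{d_2}$ nonzero entries, each at most $2\sigma^2/(mw)$, so $\|\Sigma\|_F\le\tau:=4\sigma^2(2h)^{d_2/2}/w$. Apply Lemma~\ref{lem:gauss} with $x=3\ell$ to each of the $\binom n2$ pairs. Except with probability $2/(mn)$, they all satisfy
\begin{equation}\label{eq:sandwich}
\tfrac23\|\mu\|_2^2-12\tau\ell\le\hat d^2(u,v)\le2\|\mu\|_2^2+12\tau\ell.
\end{equation}

Smoothness gives $|\tilde f(u,i)-F_{ui}|\le Lh^\lambda$. It also gives $|\bar f(u,i)-\bar f(v,i)|\le L\|\alpha_u-\alpha_v\|^\lambda$, because these two means use the same columns. By the triangle inequality,
\[
d(u,v)\le\|\mu\|_2+2Lh^\lambda\qquad\text{and}\qquad\|\mu\|_2\le L\|\alpha_u-\alpha_v\|^\lambda+2\delta.
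\]
Square both using $(a+b)^2\le2a^2+2b^2$, and substitute into \eqref{eq:sandwich}. Since $\Delta^2=16\delta^2+12\tau\ell$, the lemma follows.
\end{proof}

\section{Nearest Neighbor Analysis}

\begin{proof}[Proof of Lemma~\ref{lem:nn}]
Condition on $\cG$, and write $S_u=\cN_1(u,\eta_1)$ and $T_i=\cN_2(i,\eta_2)$. Fix $u,i$, and let $M$ be the number of pairs of $\cE''$ in $S_u\times T_i$. Given a value $M\ge1$, these pairs form a uniform $M$-element subset of the block, and their average noise is centered with variance $\sigma^2/M$. By Jensen's inequality,
\[
\E\big[(\hat F_{ui}-F_{ui})^2\mid\cG,M\big]\le\frac1{|S_u||T_i|}\sum_{v\in S_u,\,j\in T_i}(F_{vj}-F_{ui})^2+\frac{\sigma^2}M.
\]
When $M=0$, the squared error is at most $B^2$. This proves $R\le4B^2+\sigma^2$. It also shows that the display holds for all $M\ge0$ if its last term is replaced by $(B^2+2\sigma^2)/(M+1)$. As $M$ is binomial,
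\[
\E\Big[\frac1{M+1}\,\Big|\,\cG\Big]=\int_0^1(1-p+pt)^{|S_u||T_i|}\,dt\le\frac1{p|S_u||T_i|}.
\]
For $j\in T_i$ we have $(F_{vj}-F_{ui})^2\le2L^2\eta_2^{2\lambda}+2(F_{vi}-F_{ui})^2$. Averaging over $i$ and $u$ gives
\[
R\le2L^2\eta_2^{2\lambda}+\frac2n\sum_u\frac1{|S_u|}\sum_{v\in S_u}d^2(u,v)
+\frac{B^2+2\sigma^2}{pmn}\Big(\sum_u\frac1{|S_u|}\Big)\Big(\sum_i\frac1{|T_i|}\Big).
\]
Each member $u$ of a clique $Q$ has $|S_u|\ge|Q|$, so $\sum_{u\in Q}1/|S_u|\le1$. The same holds for columns. Hence the last two sums are at most $k_1$ and $k_2$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{Necessity of the Corrected Range}

When $r=o(h)$, a row can oscillate with amplitude much larger than $r^\lambda$ on a scale that Step 1 averages away. The algorithm then confuses it with the zero rows. To obtain a single function $f$, we place a sequence of such oscillations on disjoint supports.

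\begin{proof}[Proof of Proposition~\ref{prop:false}]
Let $b=\min(h,1)$ and $s=\sqrt{rb}$. The hypotheses give $N\to\infty$, $r=o(b)$ and $Nr^\gamma=\Omega(1)$. Consequently
\begin{equation}\label{eq:scales}
r=o(s),\qquad s=o(b),\qquad Nb^{d_2}\to\infty,\qquad Nb^{d_2/2}r^{2\lambda}\to\infty.
\end{equation}

\emph{Construction.}
For $k\ge1$, let $\phi_k$ be the symmetric tent function of height one supported on $I_k=[4^{-k}/2,\,4^{-k}]$. With a superscript $(1)$ denoting the first coordinate, put
\[
f_k(\alpha,\beta)=a\,\phi_k(\alpha^{(1)})\,g(\beta^{(1)}),\qquad g(t)=\phi_k(t)\cos(t/s),\qquad a=8^kr^\lambda.
\]
Call $f$ an \emph{extension} of $f_k$ if $f-f_k$ vanishes outside $\bigcup_{l\ne k}\{\alpha^{(1)},\beta^{(1)}\in I_l\}$. We claim that for each fixed $k$, from some point of the sequence on, every extension has
\begin{equation}\label{eq:claim}
\MSE\ge c_04^kr^{2\lambda},
\end{equation}
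where $c_0>0$ is absolute.

The claim implies the proposition. For fixed $k$, the function $f_k$ has supremum at most $a\to0$ and H\"older constant $O(a/s^\lambda)\to0$. Choose successively later points of the sequence so that, at the $k$th, \eqref{eq:claim} holds and these two quantities are at most $2^{-k}B$ and $2^{-k}L$. Freeze $f_k$ at that point. Then $f=\sum_kf_k$ satisfies Assumption~\ref{as:smooth} and extends every $f_k$.

\emph{Zero rows are accepted as neighbors.}
Fix $k$ and condition on the row covariates. Take $u,v$ with $\alpha_u^{(1)}\in I_k$ and $\alpha_v^{(1)}>1/4$. In every extension, row $v$ is zero and row $u$ is given by $f_k$. The estimates below are uniform over such rows and do not depend on the extension. Define $\mu$ and $\Sigma$ as in Appendix C. With the convention $1/0=0$, both \eqref{eq:cov} and the identity $\hat d^2(u,v)=\|Y\|_2^2-\tr\Sigma$ hold without \eqref{eq:design}.

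Given $\beta_i$ and $\beta_j$, the count $W_{ui}$ dominates a binomial variable $Z$ with parameters $m-2$ and $p(b/2)^{d_2}$. We have $W^{-2}\le6/((W+1)(W+2))$ for integers $W\ge0$. Integrating the generating function of $Z$ twice gives $\E[1/((Z+1)(Z+2))]\le(\E Z)^{-2}$. Hence
\[
\E[W_{ui}^{-2}\mid\beta_i,\beta_j]=O\big((Nb^{d_2})^{-2}\big),
\]
and likewise for $v$. By \eqref{eq:cov} and \eqref{eq:scales},
\[
\E\|\Sigma\|_F^2=O\big((b^{d_2}+1/m)(Nb^{d_2})^{-2}\big)=O(N^{-2}b^{-d_2})=o(r^{4\lambda}).
\]

Given $\beta_i$ and $J_{ui}$, the points $\beta_j$ with $j\in J_{ui}\setminus\{i\}$ are independent and uniform on a box with sides at least $b/2$. By integration by parts, the integral of $g$ over any interval is at most $4s$ in absolute value. So each such $g(\beta_j^{(1)})$ has mean at most $8s/b$ in absolute value. In the expansion of $\tilde f(u,i)^2$, at most $3W_{ui}$ of the $W_{ui}^2$ terms have a repeated index or an index equal to $i$. Therefore
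\[
\E\|\mu\|_2^2=\E\tilde f(u,i)^2\le a^2\big((8s/b)^2+3\,\E[1/W_{ui}]\big)=o(r^{2\lambda}).
\]
Apply Lemma~\ref{lem:gauss} conditionally, with $\tau=\|\Sigma\|_F$ and $x$ fixed but arbitrarily large. With Markov's inequality, it shows that $\hat d^2(u,v)\le r^{2\lambda}=\eta_1^2$ with probability $1-o(1)$.

\emph{The resulting bias.}
The fraction of rows with $\alpha_v^{(1)}>1/4$ tends to $3/4$ in probability. By the previous step and Markov's inequality, given $\alpha_u^{(1)}\in I_k$, the set $\cN_1(u,\eta_1)$ contains at least $2n/3$ of them with probability $1-o(1)$.

Once $s$ is small, the event $f_k(\alpha_u,\beta_i)\ge a/2$ has probability at least $c_116^{-k}$ for an absolute $c_1>0$, since it holds when both tents are at least $0.9$ and the cosine is at least $0.7$. On this event $F_{ui}\ge a/2$. Moreover, once $r<4^{-k-1}$, no column of $\cN_2(i,r)$ has its first coordinate in another interval $I_l$, so all entries in these columns are at most $a$ in absolute value.

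Thus, with probability at least $c_116^{-k}-o(1)$, we have $F_{ui}\ge a/2$ while the mean of $F$ over the block $\cN_1(u,\eta_1)\times\cN_2(i,r)$ is at most $a/3$. By the symmetry used in Appendix D, $\E[\hat F_{ui}\mid\cG]$ equals this mean times $\Prob(M\ge1\mid\cG)$, so it too is at most $a/3$. Jensen's inequality gives
\[
\MSE\ge\big(c_116^{-k}-o(1)\big)(a/6)^2.
\]
Since $a^2=64^kr^{2\lambda}$, this proves \eqref{eq:claim}.
\end{proof}

\end{document}
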